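# Probing repeatedly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probing reduction builds a probabilistic classifier by letting cost-sensitive classifiers vote. The Brier score of the vote is at most twice the average loss of the voters. We ask what the gap in this inequality measures and whether a learner can exploit it. When the voters are sorted by size, the gap equals their *crossing*, an average pairwise distance from comonotonicity. We show that crossing determines how hard a vote is to learn. Consider samples of size $n$, crossing at most $\sigma$, and base classes with covering exponent $d$, such as classes of VC dimension $d$. The worst-case minimax calibration loss is of order $\sigma^{(d-1)/(4d-1)}(d/n)^{2d/(4d-1)}$, truncated below at $(d/n)^{2/3}$ and above at $(d/n)^{(d+1)/(2d+1)}$. All constants are universal. Repeating the probing reduction on adjusted targets attains this rate, also under misspecification. A single pass can fail even at zero crossing.

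## 1 Introduction

A crisp classifier answers the question whether an instance should be treated as positive at one given ratio of misclassification costs. A probabilistic classifier has to answer it for all cost ratios at once. The probing reduction of Langford and Zadrozny (2005) connects the two tasks: train one crisp classifier for each cost weight, and report the share of classifiers that vote for the positive class.

Tasche (2021) studied probing at population level as a remedy for grouping loss. He also identified comonotonicity with the posterior class probability as a criterion for a score to have no grouping loss. In his Remark 4.3, he noted that the vote performs better, on average over the cost weights, than the classifiers it is built from.

In this paper, we ask what this improvement consists of and what it is worth when the classifiers are learnt from a sample. It turns out to measure the failure of comonotonicity among the voters. More importantly, it governs the statistical difficulty of learning a vote.

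The literature covers the following neighbouring problems, for base classes of VC dimension $d$:

- **Arbitrary votes.** The excess risk over the convex hull of the class is of order $n^{-(d+1)/(2d+1)}$ for fixed $d$ (Ball and Pajor, 1990; Blanchard et al., 2003). For large dictionaries of $M$ functions, the optimal order is $\sqrt{\log M/n}$ (Tsybakov, 2003).
- **Votes of nested classifiers.** These form a VC-major class. Giné and Koltchinskii (2006) and Baraud (2016) gave local complexity bounds for such classes, with logarithmic factors. The rate $n^{-2/3}$ can be derived from Rudelson and Vershynin (2006) and Rakhlin et al. (2017).
- **All cost weights simultaneously.** Omniprediction matches the best classifier at every weight up to $\tilde O(\sqrt{d/n})$, which is essentially optimal (Okoroafor et al., 2025; Gibbs and Tibshirani, 2025). Liu et al. (2026) and Okoroafor (2026) obtained fast rates for proper losses against other benchmarks.

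To our knowledge, the following results are new:

- We prove a high-probability oracle inequality for repeated probing, in which every competing vote is charged for its crossing (Theorem 4.3).
- We determine the minimax rate at every level of crossing, up to universal constants (Corollary 4.5 and Theorem 5.1). The rates for nested and for arbitrary votes are its end points.
- We show that two passes bring the Brier score to at most $C(d/n)^{2/3}$ above twice the area under the best cost curve of the class (Corollary 4.4). Neither one pass nor the selection and calibration of a score achieves this (Proposition 5.2).

Section 2 fixes the setting. Sections 3, 4 and 5 deal with crossing, repeated probing and optimality respectively. Section 6 concludes, and the longer proofs are in Appendix A.

## 2 Setting the stage

### 2.1 Notation and setting

**Assumption 2.1.** The pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent, with distribution $P$ on $\mathfrak X\times\{0,1\}$. The base class $\mathcal C$ is a countable class of measurable subsets of $\mathfrak X$ containing $\emptyset$ and $\mathfrak X$. There is an integer $2\le d\le n$ with the following property. For each finitely supported probability measure $\nu$ and each $\varepsilon\in(0,1]$, at most $(20/\varepsilon)^d$ closed balls of radius $\varepsilon$ for the distance $\nu(H\triangle H')$, with centres in $\mathcal C$, suffice to cover $\mathcal C$.

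**Interpretation**

- A set $H\in\mathcal C$ is the classifier that predicts the positive class on $H$. Countability only serves to avoid measurability issues.
- The covering condition holds whenever $\mathcal C$ has VC dimension at most $d$. Indeed, Haussler (1995) bounded the covering number by $e(d+1)(2e/\varepsilon)^d\le(17/\varepsilon)^d$.
- Nothing is assumed about $P$.

We write $P[f]$ and $P_n[f]$ for population and sample means, and $P[H]$ for $P[X\in H]$. The symbol $E$ denotes expectation over the sample and any auxiliary randomness. The letter $C$ denotes universal constants which may change from line to line.

### 2.2 Brier score and cost-weighted loss

Let $\Psi=P[Y=1\mid X]$. The Brier score of $f:\mathfrak X\to[0,1]$ is $BS(f)=P[(Y-f)^2]$. Its *calibration loss* is
$$BS(f)-BS(\Psi)=P[(f-\Psi)^2].$$
This is an upper bound for the grouping loss of $f$ (Tasche, 2021, Proposition 2.4).

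The loss of $H$ at cost weight $t\in(0,1)$ is
$$L(H,t)=(1-t)P[Y=1,X\notin H]+tP[Y=0,X\in H]=P[(1-t)Y+(t-Y)\mathbf 1_H].\tag{1}$$
We call $L^*_{\mathcal C}(t)=\inf_{H\in\mathcal C}L(H,t)$ the *best cost curve* of $\mathcal C$.

## 3 Crossing

### 3.1 Votes and comonotonicity

**Definition 3.1.** An *ensemble* is a finitely supported probability measure $\pi$ on $\mathcal C$. Its *vote* and its *crossing* are
$$Z_\pi=\sum_H\pi(H)\mathbf 1_H,\qquad \chi(\pi)=\sum_{H,H'}\pi(H)\pi(H')\min\{P[H\setminus H'],\,P[H'\setminus H]\}.$$
For $\sigma\ge0$, let $\mathcal P(\sigma)$ be the set of distributions for which there are ensembles $\pi_j$ with $P[(Z_{\pi_j}-\Psi)^2]\to0$ and $\limsup_j\chi(\pi_j)\le\sigma$.

Some comments on Definition 3.1:

- Crossing vanishes exactly when the voters are nested up to null sets, that is, when their indicators are comonotonic. In psychometrics, violations of such nesting are called Guttman errors, after Guttman (1944).
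- If all Bayes classifiers $\{\Psi>t\}$ belong to $\mathcal C$, then $P\in\mathcal P(0)$.
- Crossing is at most the variance $P[Z_\pi(1-Z_\pi)]$ of the voters. Variances of voters were used as complexity measures by Koltchinskii and Panchenko (2005). If $Z_\pi=\Psi$, however, the variance equals the refinement loss. It is therefore large in noisy problems, where the crossing can still be zero.

**Example 3.2.** Let $Y=\mathbf 1\{w\cdot X>T\}$ with $X\in\mathbb R^{d-1}$ and with random $(w,T)$ independent of $X$. Suppose that $T$ has a conditional density bounded by $K$ given $w$. Then $\Psi$ is an average of half-spaces. With an independent copy $(w',T')$, the crossing of these half-spaces is at most
$$2\Pr[w\cdot X\le T<T'<w'\cdot X]\le K^2E\big[((w'-w)\cdot X)_+^2\big]=K^2E[\operatorname{var}(w\cdot X\mid X)]=:\sigma.$$
Approximation by finite averages gives $P\in\mathcal P(\sigma)$ for the class of half-spaces with rational coefficients. Thus a small variation of the coefficients in a single-index model causes small crossing, however noisy the labels are. ∎

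### 3.2 The gap in the probing inequality

A *family* is a step function $t\mapsto H(t)\in\mathcal C$ on $(0,1)$, identified with $h(t,x)=\mathbf 1_{H(t)}(x)$. A *mixture* is a finite convex combination of families. For a mixture $h$, define the functions of $x$
$$Z_h=\int_0^1h(t)\,dt,\qquad s_h=2\int_0^1t\,h(t)\,dt-Z_h^2=2\iint_{t'<t}h(t)(1-h(t'))\,dt'\,dt.\tag{2}$$
Both take values in $[0,1]$. For a family, $Z_h$ is the probing predictor, and Theorem 4.2 of Tasche (2021) amounts to $BS(Z_h)\le2\int_0^1L(H(t),t)\,dt$.

**Proposition 3.3.** Every family satisfies
$$2\int_0^1L(H(t),t)\,dt=BS(Z_h)+P[s_h].\tag{3}$$
If $\pi$ is the distribution of $H(t)$ for uniform $t$, then $Z_h=Z_\pi$ and $P[s_h]\ge\chi(\pi)$. Equality holds if $P[H(t)]$ is non-increasing in $t$. Consequently,
$$\inf_\pi\{BS(Z_\pi)+\chi(\pi)\}=2\int_0^1L^*_{\mathcal C}(t)\,dt.\tag{4}$$

*Proof.* By (1), the left-hand side of (3) is $P[Y-2YZ_h+Z_h^2+s_h]$, and $Y=Y^2$. By (2),
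$$P[s_h]=2\iint_{t'<t}P[H(t)\setminus H(t')]\,dt'\,dt.$$
The integrand is at least the minimum in Definition 3.1, with equality if $P[H(t)]\le P[H(t')]$.

Every ensemble can be arranged as a family in order of decreasing probability. Hence the left-hand side of (4) is the infimum of (3) over all families. This infimum equals the right-hand side of (4) because each $L(H,\cdot)$ is 1-Lipschitz. ∎

## 4 Repeated probing

### 4.1 Preliminaries

**Definition 4.1.** Put $f_0=0$. For $k=1,2,\dots$, the $k$-th *pass* consists of three steps.

1. On the sample, form the targets $V_k=f_{k-1}(X)+\frac{k+2}{3}\,(Y-f_{k-1}(X))$.
2. For each $t$, let $H_k(t)$ minimise $P_n[(t-V_k)\mathbf 1_H]$ over $\mathcal C$, with ties broken by a fixed enumeration of $\mathcal C$. Call this family $h_k$.
3. Put $f_k=\frac{k-1}{k+1}f_{k-1}+\frac2{k+1}Z_{h_k}$.

Step 2 is ordinary weighted classification, with labels $\mathbf 1\{V_k>t\}$ and weights $|V_k-t|$. Its objective is affine in $t$ with slope in $\{0,1/n,\dots,1\}$. So $h_k$ has at most $n+1$ steps, apart from the break points. Since $V_1=Y$, the first pass is the usual probing reduction with empirical risk minimisers.

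Unrolling step 3 gives
$$f_r=Z_{\bar h},\qquad \bar h=\sum_{k=1}^rw_kh_k,\qquad w_k=\frac{2k}{r(r+1)}.$$

Fix a comparison family $h^*$, and write $Q=Z_{h^*}$ and $s^*=s_{h^*}$. For any mixture $h$, put
$$U_h=Z_h-Q,\qquad D_h=s_h+U_h^2=2\int_0^1|t-Q|\,\big|h(t)-\mathbf 1_{\{Q>t\}}\big|\,dt.\tag{5}$$
Both expressions for $D_h$ equal $2\int_0^1 t\,h(t)\,dt-2QZ_h+Q^2$. In particular, $D_h$ is affine in $h$.

**Proposition 4.2.** For every sample and every $r\ge2$,
$$P_n[(Y-f_r)^2-(Y-Q)^2]\le\frac6{r+5}P_n[s^*]-\frac1{100}P_n\Big[U_{\bar h}^2+\frac{D_{\bar h}}r\Big].\tag{6}$$

*Proof.* Write $Z_k=Z_{h_k}$ and $s_k=s_{h_k}$. Put
$$\alpha_k=\frac2{k+1},\qquad b_k=\frac3{k+2},\qquad a_k=1-b_k,$$
so that $b_k-\alpha_k=a_k/(k+1)$.

Let $g$ be any mixture, and abbreviate $f=f_{k-1}$. Integrating step 2 over $t$ shows that $h_k$ minimises the affine functional $h\mapsto P_n[s_h+Z_h^2-2V_kZ_h]$ over all mixtures. Comparison with $g$ gives
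$$-2P_n[(Y-f)(Z_k-Z_g)]\le b_kP_n[s_g-s_k+(Z_g-f)^2-(Z_k-f)^2].$$
With $\Delta_k=P_n[(Y-f_k)^2-(Y-Z_g)^2]$, we also have the identities
$$\Delta_k-\Delta_{k-1}=-2\alpha_kP_n[(Y-f)(Z_k-f)]+\alpha_k^2P_n[(Z_k-f)^2],$$
$$-2P_n[(Y-f)(Z_g-f)]=-\Delta_{k-1}-P_n[(Z_g-f)^2].$$
Together, these yield $\Delta_k\le(1-\alpha_k)\Delta_{k-1}+\alpha_kP_n[b_ks_g-R_k]$, where
$$R_k=b_ks_k+a_k(Z_g-f_{k-1})^2+\frac{a_k}{k+1}(Z_k-f_{k-1})^2\ge0.$$
By concavity of $k\mapsto k/(k+2)$, we have $\sum_kw_kb_k\le\kappa:=6/(r+5)$. Since $\alpha_1=1$, the recursion gives
$$\Delta_r\le\kappa P_n[s_g]-\sum_kw_kP_n[R_k].\tag{7}$$

Denote the left-hand side of (6) by $\Delta$. We apply (7) twice.

First take $g=h^*$. For $k\ge2$ we have $a_k\ge1/4$, and $x^2/2+y^2/(k+1)\ge(x+y)^2/(k+3)$ for all real $x,y$. Therefore
$$R_k\ge b_ks_k+\frac{(f_{k-1}-Q)^2}8+\frac{(Z_k-Q)^2}{4(k+3)}.$$
Moreover, $R_1=s_1$. As $f_1=Z_1$ and $w_2=2w_1$, the middle term for $k=2$ supplies $w_1(Z_1-Q)^2/4$. Thus $\sum_kw_kR_k\ge\frac\kappa{24}\sum_kw_kD_{h_k}=\frac\kappa{24}D_{\bar h}$, and
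$$\Delta\le\kappa P_n[s^*]-\frac\kappa{24}P_n[D_{\bar h}].\tag{8}$$

Next take $g=(\bar h+h^*)/2$. Then $s_g\le D_g=(D_{\bar h}+s^*)/2$ and
$$(Y-Z_g)^2=\tfrac12(Y-f_r)^2+\tfrac12(Y-Q)^2-\tfrac14U_{\bar h}^2.$$
Dropping the $R_k$ in (7), we obtain
$$\Delta\le\kappa P_n[s^*]+\kappa P_n[D_{\bar h}]-\tfrac12P_n[U_{\bar h}^2].\tag{9}$$
Add $49/50$ times (8) to $1/50$ times (9). The coefficient of $P_n[D_{\bar h}]$ becomes $-\kappa/48\le-1/(100r)$, which proves (6). ∎

### 4.2 Main result

For real $r\ge1$, define
$$r_0=(n/d)^{d/(2d+1)},\qquad \rho_r=(d/n)^{2/3}\min(r,r_0)^{(d-1)/(3d)}.$$

**Theorem 4.3.** Under Assumption 2.1, let $r\ge2$ be an integer and $\delta\in(0,1)$. With probability at least $1-\delta$,
$$BS(f_r)\le\inf_\pi\Big\{BS(Z_\pi)+\frac7{r+5}\,\chi(\pi)\Big\}+C\rho_r+C\,\frac{\log(1/\delta)}n.$$
The same bound without the last term holds for $E[BS(f_r)]$.

The proof is in Appendix A.2. For $r=2$, the coefficient of the crossing is one, and (4) gives the following.

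**Corollary 4.4.** With probability at least $1-\delta$,
$$BS(f_2)\le2\int_0^1L^*_{\mathcal C}(t)\,dt+C\Big(\frac dn\Big)^{2/3}+C\,\frac{\log(1/\delta)}n.$$

Optimising the number of passes leads to the rate
$$\psi(\sigma)=\begin{cases}(d/n)^{2/3},&\sigma\le(d/n)^{2/3},\\[2pt] \sigma^{\frac{d-1}{4d-1}}\,(d/n)^{\frac{2d}{4d-1}},&(d/n)^{2/3}\le\sigma\le(d/n)^{\frac1{2d+1}},\\[2pt] (d/n)^{\frac{d+1}{2d+1}},&\sigma\ge(d/n)^{\frac1{2d+1}}.\end{cases}$$
Direct substitution shows that
$$\psi(\sigma)=\rho_x,\quad\text{where }x\ge1\text{ solves }x\rho_x=\max(\sigma,\rho_1).\tag{10}$$

**Corollary 4.5.**

(i) Given $\sigma\ge0$, let $r=\lfloor x\rfloor+1$ with $x$ from (10). Then $E\,P[(f_r-\Psi)^2]\le C\psi(\sigma)$ for all $P\in\mathcal P(\sigma)$.

(ii) There is an estimator $\hat f$, based on $2n$ observations, such that for every $P$
$$E[BS(\hat f)]\le\inf_\pi\{BS(Z_\pi)+C\psi(\chi(\pi))\}.$$

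*Proof.* For (i), apply Theorem 4.3, noting that $\rho_r\le2\rho_x$ and $\sigma/r\le\rho_x$.

For (ii), the number of passes that (i) assigns to $\sigma=\chi(\pi)\le1$ is at most $n+1$. Given $M$ fixed $[0,1]$-valued functions and $n$ observations, the progressive mixture rule has expected Brier score within $C\log M/n$ of the best of them (see Audibert, 2009). Apply it to $f_2,\dots,f_{n+1}$ on the second half of the sample, and use $\log n/n\le C\rho_1$. ∎

**Remark 4.6.** Comments on Theorem 4.3:

1. We always have $\psi(\sigma)\le(d/n)^{2/3}+\sigma^{1/4}\sqrt{d/n}$. The two sides are of the same order if $d\ge\log n$ and $\sigma\le1$. In high dimension, the familiar rate $\sqrt{d/n}$ is therefore improved by the fourth root of the crossing.
2. Step 3 is the update of Frank and Wolfe (1956), as in greedy learning of convex hulls (Lee et al., 1996). The closest relative of Definition 4.1 is greedy Q-aggregation (Dai et al., 2012). That method adds one function per step and penalises the variance of the ensemble. Here each step adds a whole family, and the penalty is the crossing.
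3. Audibert (2007) and Dai et al. (2012) showed, for finite dictionaries, that a second greedy step repairs empirical risk minimisation. Corollary 4.4 is a counterpart in which the competitor may use a different classifier at each cost weight.

## 5 Optimality

### 5.1 The minimax rate

**Theorem 5.1.** For each $d\ge2$ there is a class $\mathcal C$ as in Assumption 2.1 such that, for all $n\ge d$ and $\sigma\ge0$,
$$\inf_{\hat f}\ \sup_{P\in\mathcal P(\sigma)}E\,P[(\hat f-\Psi)^2]\ \ge\ \frac{\psi(\sigma)}{5000}.$$
The infimum runs over all estimators based on $n$ observations.

The proof is in Appendix A.3. Together with Corollary 4.5, the theorem identifies $\psi(\sigma)$ as the minimax rate under Assumption 2.1.

The class in the proof has VC dimension at most $d+1$. If classes are indexed by their VC dimension $d\ge3$ instead of their covering exponent, the worst-case rate thus lies between the values of $\psi$ for $d-1$ and for $d$. These have the same order if $\sigma\le(d/n)^{2/3}$ or $d\ge\log n$. We do not close this gap of one dimension in the other cases.

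### 5.2 One pass is not enough

A common procedure is to select a score and then calibrate it. The next result applies even if the calibration is done with full knowledge of $P$.

**Proposition 5.2.** For $2\le d\le n$ there is a class $\mathcal C$ of VC dimension $d$ with the following property. Let $\hat S$ be either $f_1$ or any data-dependent score whose upper level sets all belong to $\mathcal C$. Then, for some $P$,
$$E\Big[\inf_gBS(g\circ\hat S)\Big]\ \ge\ \inf_{\pi:\,\chi(\pi)=0}BS(Z_\pi)+\frac1{64}\sqrt{\frac dn}.$$

By (4), the infimum on the right-hand side is at least $2\int_0^1L^*_{\mathcal C}(t)\,dt$. So Corollary 4.4 fails for these procedures.

*Proof.* Let $\mathfrak X=\{x_0\}\cup(\{1,\dots,d\}\times\{\pm1\})$. Let $\mathcal C$ consist of $\emptyset$, $\mathfrak X$ and the sets
$$H_\omega=\{x_0\}\cup\{(i,\omega_i):i\le d\},\qquad\omega\in\{\pm1\}^d.$$
This class shatters $d$ points and has fewer than $2^{d+1}$ members.

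Put $\varepsilon=\frac12\sqrt{d/n}$. For $\tau\in\{\pm1\}^d$, let $P_\tau$ give mass $1/2$ and label $1$ to $x_0$. Let it give mass $(1-\varepsilon\tau_iz)/(4d)$ and label $0$ to $(i,z)$.

In both cases, $\hat S$ is a function of a single indicator $\mathbf 1_{H_{\hat\omega}}$. For a score with level sets in $\mathcal C$, this holds because no two of the $H_\omega$ are nested. For $f_1$, it holds because the ordering of the $H_\omega$ by empirical loss does not depend on $t$.

The best Brier score of a function of $\mathbf 1_{H_\omega}$ is $m/(1+2m)$, where
$$m=\frac{1-\varepsilon}4+\frac\varepsilon{2d}\,\#\{i:\omega_i\ne\tau_i\}\le\frac12.$$
This score has derivative at least $1/4$ in $m$. For $\omega=\tau$ it is attained by a vote of $H_\tau$ and $\emptyset$, which has no crossing.

Flipping one $\tau_i$ changes the law of the sample by a Kullback–Leibler divergence of at most $2n\varepsilon^2/d=1/2$. For uniform $\tau$, Pinsker's inequality gives $\Pr[\hat\omega_i\ne\tau_i]\ge1/4$. The average excess is therefore at least $\frac14\cdot\frac\varepsilon{2d}\cdot\frac d4=\frac1{64}\sqrt{d/n}$. ∎

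### 5.3 Recommendation

When probing is used with a base class that may be misspecified, at least two passes should be made. They require the same weighted classification routine and no tuning. Further passes reduce the charge for crossing but increase the estimation error, and their number can be handled by aggregation on held-out data. These guarantees presuppose exact minimisation in step 2, which is computationally hard for many base classes.

## 6 Conclusions

For voters sorted by size, the gap in the probing inequality is their crossing. We have shown that this quantity sets the minimax rate for learning a vote, over the whole range from the rate of isotonic regression to the rate for convex hulls. Repeated probing attains that rate, with the number of passes acting as the regularisation parameter. When the posterior class probability is itself a vote, the same bounds control the grouping loss.

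## A Proofs

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$, and let $\epsilon$ be a vector of $n$ independent uniform signs. A *slab* is a set $\{x:|\langle x,v\rangle|\le a\}$. Its *cost* is minus the logarithm of its Gaussian measure. We use four published facts.

- **(F1)** The Gaussian measure of a countable intersection of slabs is at least the product of their measures (Šidák, 1967).
- **(F2)** For closed $\mathcal K\subset\mathbb R^n$, $E\exp(\operatorname{dist}(\gamma,\mathcal K)^2/4)\le1/\Pr[\gamma\in\mathcal K]$ (Maurey, 1991).
- **(F3)** For convex $F:\mathbb R^n\to\mathbb R$, $E\exp(\inf_y\{F(y)+|\epsilon-y|^2/16\})\le\exp(EF(\epsilon))$ (Maurey, 1991).
- **(F4)** For $K$-Lipschitz functions $\varphi_i$ and bounded functions $a,u_i$ on an index set, $E\sup\{a+\sum_i\epsilon_i\varphi_i(u_i)\}\le E\sup\{a+K\sum_i\epsilon_iu_i\}$ (Meir and Zhang, 2003).

### A.1 A Gaussian complexity bound

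For $x\in\mathbb R^n$ and an index set $G$, write $x(G)=\sum_{i\in G}x_i$. The first lemma adapts the chaining argument of Matoušek (1995) from discrepancy theory, with Gaussian slabs as in Giannopoulos (1997).

**Lemma A.1.** Let $\mathcal G\ni\emptyset$ be a class of subsets of a set of $N\ge1$ indices. Suppose that, for each $0<v\le N$, it contains a $v$-net for the Hamming distance of size at most $(40N/v)^d$. Let $\mu>0$ and $N'=N\mu^{-1/d}$. Then there are slabs of total cost at most $C\mu$ on whose intersection
$$|x(G)|-a|G|\le C\min\big\{(dN')^{1/2},\ d^{3/4}N'^{1/4}a^{-1/2}\big\}\qquad\text{for all }G\in\mathcal G,\ a>0.$$

*Proof.* Put $v_j=40N'2^{-j}$ for $j\in\mathbb Z$, and fix $J$ with $v_J<1$. For $j\le J$, let $\mathcal N_j$ be a $v_j$-net containing $\emptyset$, with $\mathcal N_j=\{\emptyset\}$ if $v_j\ge N$. We can choose it with at most $\mu2^{jd}$ non-empty members. Note that $\mathcal N_J=\mathcal G$.

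Assign a parent $S'\in\mathcal N_{j-1}$ to each $S\in\mathcal N_j$. Take $S'=\emptyset$ if $|S|\le3v_j$, and a nearest member otherwise. In both cases $|S\triangle S'|\le3v_j$. For each non-empty $S\in\mathcal N_j$, introduce the slab
$$|x(S)-x(S')|\le\tau_j\sqrt{3v_j},\qquad\tau_j=\begin{cases}2\sqrt{d(j+1)},&j\ge0,\\2^j,&j<0.\end{cases}$$
Its cost is at most $-\log\Pr[|\gamma_1|\le\tau_j]$. This is at most $2e^{-2d(j+1)}$ for $j\ge0$, and at most $\log(3\cdot2^{-j})$ for $j<0$. Multiplying by $\mu2^{jd}$ and summing bounds the total cost by $C\mu$.

Let $G\ne\emptyset$, and let $l$ be the largest index with $v_l\ge|G|$. Follow the parents $G=S_J,S_{J-1},\dots$. As long as $S_j\ne\emptyset$, we have $|G\triangle S_j|\le2v_j$. Hence $|S_l|\le3v_l$ and $S_{l-1}=\emptyset$. On the intersection of the slabs, therefore,
$$|x(G)|\le\sum_{j\ge l}\tau_j\sqrt{3v_j}\le C\sqrt{dN'}\,\min(1,2^{-l/3})\le C\sqrt d\,\min\{N'^{1/2},\,N'^{1/6}|G|^{1/3}\}.$$
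To conclude, use $Az^{1/3}-az\le A^{3/2}a^{-1/2}$ for $A,z\ge0$. ∎

For $t\in(0,1)$, let $\mathcal W(t)$ be the set of maximal half-open dyadic intervals $I$ with $\operatorname{dist}(t,I)\ge|I|$. They partition $\mathbb R\setminus\{t\}$. Only those meeting $[0,1]$ will matter, and these have length at most one. Two further observations are needed:

- At most $2/\ell$ dyadic intervals of length $\ell\le1$ meet $[0,1]$.
- If $I\in\mathcal W(t)$, then $t$ is within $2|I|$ of the dyadic parent of $I$. So $\{t:I\in\mathcal W(t)\}$ has measure at most $6|I|$.

Let $I(t,q)$ be the member of $\mathcal W(t)$ containing $q\ne t$. In the notation of (5), define
$$W_h=\frac1r\int_0^1|I(t,Q)|\,\big|h(t)-\mathbf 1_{\{Q>t\}}\big|\,dt.$$
This function is affine in $h$ and satisfies $0\le W_h\le\min(1,D_h/r)$.

**Lemma A.2.** Fix the sample, and regard $U_h$ and $W_h$ as vectors in $\mathbb R^n$. Let $u_h$ denote either $U_h$ for all $h$ or $W_h$ for all $h$. For $0<c\le1$,
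$$E\sup_h\Big\{\langle\gamma,u_h\rangle-c|u_h|^2-c\sum_iW_h(X_i)\Big\}\le\frac Cc\,n\rho_r,$$
where the supremum runs over all mixtures.

*Proof.* Put
$$\bar r=\min(r,r_0),\qquad\ell_0=(d\,\bar r^{\,2+1/d}/n)^{1/3}\le1,\qquad\mu(\ell)=\bar r\min(1,\ell/\ell_0)^{5/4}.$$
These definitions imply
$$d\bar r/\ell_0=n\rho_r,\qquad n\ell_0\,\bar r^{-1/d}=d\,(\bar r/\ell_0)^2.\tag{11}$$

For a dyadic interval $I$ with $|I|\le1$, let $B_I=\{i:Q(X_i)\in I\}$. Let $\mathcal G_I$ consist of the sets $\{i\in B_I:X_i\in H\}$ for $H\in\mathcal C$, and of their complements in $B_I$. If $B_I\ne\emptyset$, Assumption 2.1 allows us to apply Lemma A.1 to $\mathcal G_I$ with $\mu=\mu(|I|)$.

Let $\mathcal K$ be the intersection of all the resulting slabs. Summing over dyadic lengths $\ell$, their total cost is at most $C\sum_\ell\mu(\ell)/\ell\le C\bar r/\ell_0$. By (F1), (F2) and Jensen's inequality,
$$E[\operatorname{dist}(\gamma,\mathcal K)^2]\le Cn\rho_r.\tag{12}$$

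Now let $h$ be a family and $I\in\mathcal W(t)$. The interval $I$ lies on one side of $t$. Hence, on $B_I$, the vector $h(t)-\mathbf 1_{\{Q>t\}}$ equals $\pm\mathbf 1_{G(t,I)}$ for some $G(t,I)\in\mathcal G_I$. It follows that
$$U_h=\int_0^1\sum_{I\in\mathcal W(t)}\pm\mathbf 1_{G(t,I)}\,dt,\qquad W_h=\int_0^1\sum_{I\in\mathcal W(t)}\frac{|I|}r\,\mathbf 1_{G(t,I)}\,dt.$$
For either choice of $u_h$ and every $x\in\mathcal K$, this gives
$$\langle x,u_h\rangle-c\sum_iW_h(X_i)\le\sum_I6|I|\max_{G\in\mathcal G_I}\Big\{|x(G)|-\frac{c|I|}r|G|\Big\}.\tag{13}$$
The left-hand side is affine in $h$, so (13) extends to mixtures.

We bound the right-hand side one length at a time. For $0<p\le1$, concavity gives $\sum_{|I|=\ell}\ell\,|B_I|^p\le2(n\ell)^p$.

For $\ell\le\ell_0$, use the first bound of Lemma A.1. By (11), the intervals of length $\ell$ contribute at most
$$C\big(dn\ell\,\mu(\ell)^{-1/d}\big)^{1/2}=Cn\rho_r\,(\ell/\ell_0)^{1/2-5/(8d)}.$$
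The exponent is at least $3/16$ because $d\ge2$.

Lengths $\ell>\ell_0$ occur only if $\ell_0<1$, and then $\bar r=r$. By the second bound of Lemma A.1 and (11), such a length contributes at most
$$Cd^{3/4}\big(n\ell r^{-1/d}\big)^{1/4}\Big(\frac r{c\ell}\Big)^{1/2}=Cc^{-1/2}\,n\rho_r\,(\ell/\ell_0)^{-1/4}.$$
Both series are geometric. So the right-hand side of (13) is at most $Cn\rho_r/c$.

Finally, let $x$ be the point of $\mathcal K$ nearest to $\gamma$. Then
$$\langle\gamma-x,u_h\rangle-c|u_h|^2\le|\gamma-x|^2/(4c).$$
Adding this to (13) and using (12) proves the lemma. ∎

### A.2 Proof of Theorem 4.3

We use offset symmetrisation, as in Liang et al. (2015) and, for exponential moments, Kanade et al. (2024).

Choose a non-random $\pi$ attaining the infimum in the theorem to within $1/n\le\rho_r$. By Proposition 3.3, there is a family $h^*$ with $Q=Z_\pi$ and $P[s^*]=\chi(\pi)$. For a mixture $h$, put
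$$p_h=\frac{U_h^2+W_h}{200},\qquad\phi_h=(Y-Z_h)^2-(Y-Q)^2+p_h.$$
By Proposition 4.2 and $W_h\le D_h/r$,
$$BS(f_r)-BS(Q)\le\frac6{r+5}P_n[s^*]+\Xi,\qquad\Xi=\sup_h\{(P-P_n)[\phi_h]-(P+P_n)[p_h]\}.\tag{14}$$
The supremum may be restricted to rational break points and weights, so it is measurable.

At each $(x,y)$ we have $\phi_h=\varphi(U_h)+W_h/200$, where
$$\varphi(u)=\tfrac{201}{200}u^2-2(y-Q(x))\,u.$$
The function $\varphi$ is 5-Lipschitz on $[-1,1]$ and vanishes at zero. In particular,
$$\phi_h^2\le10^4p_h.\tag{15}$$

**Symmetrisation.** Let $\theta=10^{-5}$ and
$$S=\sup_h\sum_i\{\epsilon_i\phi_h(X_i,Y_i)-p_h(X_i)\}.$$
By Jensen's inequality, $Ee^{\theta n\Xi/2}$ does not decrease if $P$ in (14) is replaced by the mean over an independent second sample. Swap the $i$-th observations of the two samples according to $\epsilon_i$. This leaves both the joint distribution and the term involving $p_h$ unchanged. After multiplication by $n$, the resulting supremum is at most the sum of two variables distributed as $S$. The Cauchy–Schwarz inequality gives
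$$Ee^{\theta n\Xi/2}\le Ee^{\theta S}.$$

**Concentration.** Condition on the sample, and define the convex function
$$F(z)=\sup_h\sum_i\{z_i\phi_h(X_i,Y_i)-p_h(X_i)/2\}.$$
For any vector $\phi$, we have $\inf_z\{\theta\langle z,\phi\rangle+|\epsilon-z|^2/16\}=\theta\langle\epsilon,\phi\rangle-4\theta^2|\phi|^2$. With (15), this yields
$$\inf_z\{\theta F(z)+|\epsilon-z|^2/16\}\ge\theta S.$$
By (F3), the conditional expectation of $e^{\theta S}$ is at most $\exp(\theta EF(\epsilon))$.

**The mean.** Split the supremum defining $F$ into two and apply (F4) to the first part:
$$EF(\epsilon)\le E\sup_h\Big\{5\langle\epsilon,U_h\rangle-\sum_i\frac{p_h(X_i)}4\Big\}+E\sup_h\Big\{\frac{\langle\epsilon,W_h\rangle}{200}-\sum_i\frac{p_h(X_i)}4\Big\}.$$
By Jensen's inequality, conditionally on the signs of $\gamma$, we may replace $\epsilon$ by $\gamma/E|\gamma_1|$. Moreover, $p_h\ge(u_h^2+W_h)/400$ both for $u_h=U_h$ and for $u_h=W_h$. Lemma A.2 thus applies to each term with a numerical constant $c$, and $EF(\epsilon)\le Cn\rho_r$ for every sample.

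**Conclusion.** We have shown that $Ee^{\theta n\Xi/2}\le e^{Cn\rho_r}$. Hence $E\Xi\le C\rho_r$, and (14) gives the bound in expectation.

By Markov's inequality, $\Xi\le C\rho_r+C\log(2/\delta)/n$ with probability at least $1-\delta/2$. Since $0\le s^*\le1$ and $e^{1/4}-1\le7/24$, we have $P[e^{s^*/4}]\le\exp(\frac7{24}\chi(\pi))$. Therefore
$$P_n[s^*]\le\frac76\chi(\pi)+\frac{4\log(2/\delta)}n$$
with probability at least $1-\delta/2$. Inserting both bounds into (14) completes the proof. ∎

### A.3 Proof of Theorem 5.1

**The class.** For $q$ a power of two and $a\in\mathbb F_q^d$, let
$$A_a=\{(z,y)\in\mathbb F_q^d\times\mathbb F_q:y=a\cdot z\}.$$
Under the uniform distribution on $\mathbb F_q^{d+1}$, these sets are pairwise independent and have probability $1/q$. Let $\mathfrak L$ be the disjoint union of the spaces $\mathbb F_q^{d+1}$ over all $q$.

The sets $A_a$, together with $\emptyset$, have VC dimension at most $d$ on $\mathfrak L$. Indeed, suppose that $d+1$ points lie in one $A_a$. Then they lie in a $d$-dimensional linear subspace, so one of them is a linear combination of the others. Every $A_{a'}$ containing the others also contains this point.

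On $\mathfrak X=\mathbb N\times\mathfrak L$, let $\mathcal C$ consist of $\emptyset$, $\mathfrak X$ and the sets
$$H_{j,a}=(\{j\}\times A_a)\cup(\{j+1,j+2,\dots\}\times\mathfrak L).$$
We say that $H_{j,a}$ belongs to the layer $\{j\}\times\mathfrak L$. Sets belonging to different layers are nested. A shattered set must lie within one layer, where the only additional trace is the full layer. So $\mathcal C$ has VC dimension at most $d+1$.

To check the covering condition, let $\nu_j$ be the mass of layer $j$ under $\nu$. If $\nu_j>\varepsilon$, Haussler's bound covers the sets belonging to that layer by $(17\nu_j/\varepsilon)^d$ balls of radius $\varepsilon$. Any two of the remaining members of $\mathcal C$ are nested or within distance $\varepsilon$. Grouping them by their measure covers them by $\lceil1/\varepsilon\rceil$ balls. The total is at most $(17/\varepsilon)^d+2/\varepsilon\le(20/\varepsilon)^d$.

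**The distributions.** Let $k=\lfloor\min(x,r_0)\rfloor$ with $x$ from (10). Then
$$\rho_k\ge\psi(\sigma)/2,\qquad(k-1)\rho_k\le\sigma.$$
Choose a power of two $q\in[2k^{1/d},4k^{1/d})$, and put
$$\ell=(dk^{2+1/d}/n)^{1/3}\le1,\qquad m=\lceil2/\ell\rceil\le3/\ell.$$
Note that $\ell^2=k^{1+1/d}\rho_k$ and $m^3k^2q\ge16n/d$.

Let $X$ be uniform on $\{1,\dots,m\}\times\mathbb F_q^{d+1}$. As $q^d\ge k2^d$, we can fix $k$ disjoint groups of $2^d$ vectors in $\mathbb F_q^d$. A parameter $\omega=(a_{j,l})_{j\le m,\,l\le k}$ selects one vector from each group for each layer.

Let $\pi_\omega$ give weight $1/4$ to each of $\emptyset$ and $\mathfrak X$, and weight $1/(2mk)$ to each $H_{j,a_{j,l}}$. Let the posterior class probability be $\Psi_\omega=Z_{\pi_\omega}$, which takes values in $[1/4,3/4]$. Only distinct voters belonging to the same layer cross. Therefore
$$\chi(\pi_\omega)\le\frac{mk(k-1)}{(2mk)^2}\cdot\frac1{mq}\le\frac{(k-1)\rho_k}{32}\le\sigma,$$
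and all these distributions belong to $\mathcal P(\sigma)$.

**The bound.** By pairwise independence,
$$P[(\Psi_\omega-\Psi_{\omega'})^2]=b\cdot\#\{(j,l):a_{j,l}\ne a'_{j,l}\},\qquad b=\frac{1-1/q}{2m^3k^2q}.$$
If two parameters differ in one coordinate, the Kullback–Leibler divergence between the laws of the sample is at most $\frac{16}3nb\le d/6$.

Let $\omega$ be uniformly distributed. By Fano's inequality, applied conditionally on the other coordinates, any estimator of $a_{j,l}$ errs with probability at least
$$1-\frac{d/6+\log2}{d\log2}\ge\frac14.$$
Given $\hat f$, let $\Psi_{\hat\omega}$ be nearest to $\hat f$ in mean square among the $\Psi_\omega$. The triangle inequality gives
$$P[(\hat f-\Psi_\omega)^2]\ge\tfrac14P[(\Psi_{\hat\omega}-\Psi_\omega)^2].$$
The average risk of $\hat f$ is thus at least
$$\frac{b\,mk}{16}\ \ge\ \frac1{64\,m^2kq}\ \ge\ \frac{\ell^2}{2304\,k^{1+1/d}}\ =\ \frac{\rho_k}{2304}\ \ge\ \frac{\psi(\sigma)}{5000}.$$
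This completes the proof. ∎
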